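# Iterated on-line learning in and out of version space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caticha and de Oliveira turned an off-line potential into an on-line algorithm with an effective potential and a self-annealing matrix of learning rates. They asked what state it reaches when iterated on a restricted learning set. We study their zero temperature equations for the perceptron, with convex potentials and cyclic presentation. For the potentials $(\kappa-\lambda)_+^q$, with $\kappa>0$ and $q>2$, the off-line minimum energy is approached on every learning set, in every dimension, if and only if $q\le3$. For $q>3$ there is a critical dimension $N_c=q(q-1)/[(q-2)(q-3)]$. Below it the weights grow at most polynomially. Above it there is an open family of separable sets on which they grow exponentially and stay outside version space. For potentials with a logarithmic or power law wall at zero stability, including the optimal potential of the noiseless perceptron, we find an open family of separable sets in three dimensions on which the weights collapse to zero outside version space. These sets are specially constructed, and nothing is claimed about typical ones.

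A learning algorithm is often designed in two steps. An energy is chosen whose minimum generalizes well, and then a dynamics is sought that finds the minimum. The theory of off-line learning (OfL) deals with the first step and takes the second for granted. On-line learning (OnL) handles one example at a time, and its outcome depends on the dynamics.

Extending an idea of Opper [2], Caticha and de Oliveira [1] connected the two. They projected the Gibbs distribution of a potential $V$ onto a gaussian after each example. The resulting weights follow the gradient of an effective potential, with a matrix of learning rates that anneals itself. The effective potential is finite even when $V$ is infinite for misclassified examples, as is the optimal potential of Kinouchi and Caticha [3]. This suggests a way to start learning outside version space (VS), and [1] closes by asking where the dynamics leads when a restricted set of examples is used repeatedly.

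Our aim is to determine how steep a potential this procedure can tolerate. We first prove convergence for potentials up to the cubic, and bound the growth of the weights for steeper ones. Then we construct examples which show that both results are sharp. Finally we treat the potentials with a wall, for which the question was raised.

A learning set is a list of nonzero vectors $a_1,\dots,a_P\in\mathbb R^N$, where $a=\sigma S/\sqrt N$ for an input $S$ with label $\sigma$. The stability of $a$ is $a\cdot w$. VS consists of the weights for which all stabilities are positive, and the set is separable if VS is not empty. The OfL energy is $E(w)=\sum_jV(a_j\cdot w)$. The list is swept repeatedly in the same order, and $\mu$ counts the presentations.

The state consists of the weights $w$ and a positive definite matrix $C$. When $a$ is presented, put $t=a\cdot w$ and $x=a^TCa$. The zero temperature algorithm of [1] is

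$$
\mathcal E_x(t)=\min_\lambda\Big[V(\lambda)+\frac{(\lambda-t)^2}{2x}\Big],\qquad
w'=w-\mathcal E_x'(t)\,Ca,\qquad C'=C-\mathcal E_x''(t)\,Caa^TC. \tag{1}
$$

At the minimizing $\lambda$ we have $\mathcal E'_x=V'$ and $\mathcal E''_x=V''/(1+xV'')$. With $\Lambda=C^{-1}$, the algorithm therefore reads

$$
\lambda=t-xV'(\lambda),\qquad w'=w-V'(\lambda)\,Ca,\qquad \Lambda'=\Lambda+V''(\lambda)\,aa^T. \tag{2}
$$

Thus $\lambda=a\cdot w'$ is the stability after presentation, and $1/x'=1/x+V''(\lambda)$. These equations keep their form under linear changes of coordinates.

We call $V:\mathbb R\to[0,\infty)$ *regular* if it is convex, nonincreasing and $C^2$, with $V'(0)<0$ and $\inf V=0$, and if on each half-line $\lambda\ge-M$

$$
(1+\lambda^2)V''\le K_M,\qquad V'^2\le K_MV''. \tag{3}
$$

It has *degree* $q$ if $\lambda V''/V'\to q-1$ as $\lambda\to-\infty$. The logistic potential is regular of degree 1. The potential $(\kappa-\lambda)_+^q$, with $\kappa>0$ and $q>2$, is regular of degree $q$.

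We call $V$ a *wall of order* $b>0$ if it is infinite for $\lambda<0$, is convex, nonincreasing and $C^2$ for $\lambda>0$, and $\lambda V''/V'\to-b$ as $\lambda\downarrow0$. The optimal potential of [3] is a wall of order 1. Indeed, in suitable units its effective potential is $-\ln\Phi(t)$ at $x=1$, where $\Phi$ is the gaussian distribution function. Hence $\lambda=t+F(t)$ and $V'(\lambda)=-F(t)$, with $F=\Phi'/\Phi$. As $t\to-\infty$ this gives $\lambda\sim1/|t|$, $V'\sim-|t|$ and $V''\sim t^2$.

**Theorem 1.** *Let $V$ be regular, and suppose that $\psi(\lambda)=\lambda^2V''-2\lambda V'$ tends to $-\infty$ as $\lambda\to-\infty$. Then $E(w(\mu))\to\inf E$ for every dimension, learning set and initial state. If the set is separable, $w(\mu)$ is in VS for all large $\mu$.*

The hypothesis holds for every degree $q<3$. It also holds for $(\kappa-\lambda)_+^3$, where $\psi=6\kappa\lambda(\kappa-\lambda)_+$.

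**Theorem 2.** *Let $V$ be regular of degree $q>3$, and put*

$$
N_c=\frac{q(q-1)}{(q-2)(q-3)}.
$$

*(a) If $N<N_c$, then $|w(\mu)|$ grows at most polynomially, for every learning set and initial state.*

*(b) If $N>N_c$, let $w(0)=0$ and fix any $C(0)$. For some $P$ there is a nonempty open family of separable learning sets on which $|w(\mu)|$ and $E(w(\mu))$ grow exponentially, and $w(\mu)$ is outside VS for all $\mu\ge P$.*

For the quartic potential, for instance, exponential growth is impossible in five dimensions and occurs in seven.

**Theorem 3.** *Let $V$ be a wall of any order. Let $N=3$ and $w(0)=0$, and fix any $C(0)$. For some $P$ there is a nonempty open family of separable learning sets on which $w(\mu)\to0$ exponentially and $E(w(\mu))=\infty$ for all $\mu\ge P$.*

The positive results start from one identity. Let $Q=w^T\Lambda w$. By (2),

$$
Q'-Q=\frac{\lambda^2-t^2}{x}+\lambda^2V''(\lambda)=\psi(\lambda)-xV'(\lambda)^2. \tag{4}
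$$

For regular $V$ the function $\psi$ is bounded above on each half-line $\lambda\ge-M$. This follows from (3) and from $\lambda|V'(\lambda)|\le V(0)$ for $\lambda\ge0$. Below, $K$ denotes constants that do not depend on time.

*Proof of Theorem 1.* Here $\psi\le B$ everywhere, for some $B\ge0$. Choose $M$ so that $\psi<-PB-1$ for $\lambda<-M$. By (4), a sweep in which some $\lambda$ is below $-M$ lowers $Q$ by at least 1. Since $Q\ge0$, infinitely many sweeps have all $\lambda\ge-M$. The steps in these sweeps have bounded length, because $C\le C(0)$. They therefore begin at an energy below some constant $E_1$.

Write $w_n,C_n$ for the state at the start of sweep $n$. Put $\epsilon_n=\operatorname{tr}(C_n-C_{n+1})$, so that $\sum_n\epsilon_n<\infty$.

Consider any sweep with $E(w_n)\le E_1+1$. All stabilities are bounded below at its start. Since $\lambda\ge t$, a step has length at most $K|V'(t)|$. By induction over the $P$ steps, all stabilities remain above a fixed $-M'$ during the sweep. Then (3) bounds the squared length of a step by

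$$
V'^2|Ca|^2\le K\,\frac{V''|Ca|^2}{1+xV''}=K\operatorname{tr}(C-C').
$$

So $w$ moves by $O(\sqrt{\epsilon_n})$ during the sweep. Let $G=\sum_jV'(\lambda_j)a_j$, where $\lambda_j$ is the stability of $a_j$ just after its presentation. Then

$$
\nabla E(w_n)=G+O(\sqrt{\epsilon_n}),\qquad w_{n+1}-w_n=-C_nG+O(\epsilon_n).
$$

By Taylor's formula the energy changes by $G\cdot(w_{n+1}-w_n)+O(\epsilon_n)=-G^TC_nG+O(\epsilon_n)$. Hence

$$
E(w_{n+1})\le E(w_n)-\tfrac12\nabla E(w_n)^TC_n\nabla E(w_n)+K\epsilon_n. \tag{5}
$$

Start from a sweep with energy below $E_1$, late enough that the remaining sum of $K\epsilon_n$ is less than 1. Then (5) holds from there on, so $E(w_n)$ converges and the quadratic terms are summable. Also $V''$ stays bounded, so $C_n\ge I/(Kn)$. It follows that $\nabla E(w_n)\to0$ along a subsequence.

To identify the limit, choose $v$ with all $a_j\cdot v\ge0$ and with as many strict inequalities as possible. Along the subsequence $v\cdot\nabla E\to0$. Thus $V'$, and so $V$, tends to zero on each example with $a_j\cdot v>0$.

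Let $E_0$ be the energy of the other examples. Every nonzero vector in their span gives one of them a negative stability, since otherwise adding a large multiple of $v$ would contradict the choice of $v$. So $E_0$ is convex and coercive on that span. Its gradient tends to zero, and hence $E_0\to\min E_0\le\inf E$. Finally, the motion within a sweep tends to zero, so $E(w(\mu))\to\inf E$. For a separable set $\inf E=0$, and $E(w)<V(0)$ places $w$ in VS. ∎

For steeper potentials $Q$ can grow multiplicatively, but only if $\det\Lambda$ grows with it.

*Proof of Theorem 2(a).* Fix a small $\epsilon>0$. Choose $M\ge1$ so that $r=\lambda V''/V'$ is within $\epsilon$ of $q-1$ for $\lambda\le-M$. At a presentation with such a $\lambda$, put $y=xV'(\lambda)/\lambda>0$. Then $t=\lambda(1+y)$, and

$$
D\equiv\frac{\det\Lambda'}{\det\Lambda}=1+ry\le(1+y)^{q-1+\epsilon}.
$$

Put $\alpha=1-2/(q-1+\epsilon)>0$. Since $t^2\le xQ$, equation (4) gives

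$$
Q'-Q=\frac{t^2}{x}\Big[\frac{D}{(1+y)^2}-1\Big]\le Q\,(D^\alpha-1).
$$

At all other presentations $Q'\le Q+K$. Consequently

$$
Q(\mu)\le K\mu\,(\det\Lambda(\mu))^\alpha. \tag{6}
$$

Let $U$ be the larger of $M$ and the greatest value of $-\lambda$ up to time $\mu$. Integrating the bounds on $r$ shows that $\|\Lambda(\mu)\|\le K\mu U^{q-2+\epsilon}$. If $U>M$, then just after the presentation that attains it, $Q\ge\lambda^2V''\ge U^{q-\epsilon}/K$. Thus

$$
U^{q-\epsilon}\le K\mu^{1+N\alpha}\,U^{N\alpha(q-2+\epsilon)}.
$$

As $\epsilon\to0$ the last exponent tends to $qN/N_c<q$. So $U$ is polynomially bounded. By (6), so are $Q$ and $|w|^2\le\|C(0)\|Q$. ∎

We now prepare the counterexamples. They are first built for the model potentials

$$
-V'(\lambda)=|\lambda|^r\quad\text{on}\quad
\begin{cases}\lambda<0,& r=q-1,\\ \lambda>0,& r=-b.\end{cases} \tag{7}
$$

In the first case $V=0$ for $\lambda>0$, and in the second $V=\infty$ for $\lambda<0$. A *block* is a run of consecutive copies of one example. We write $f\asymp g$ if the ratio lies between positive constants that depend only on $r$ and $N$. Three observations are needed.

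The first describes what a block does to its own example. Put $\zeta=|t|^{1-r}/x$. Suppose that $t$ lies in the half-line shown in (7) and that $\zeta\ge\min(1,|r|)$. After $k$ presentations, the stability $\lambda$ and the new values $x',\zeta'$ satisfy

$$
|r|k\le\zeta'-\zeta\le|2r-1|k,\qquad \frac{x'}{x}\asymp\Big(\frac\lambda t\Big)^r,\qquad \frac\lambda t\asymp\Big(\frac{\zeta}{\zeta'}\Big)^{1/(2r-1)}. \tag{8}
$$

To see this, take one presentation and put $y=x|\lambda|^{r-1}$. With the lower sign for the wall,

$$
t=\lambda(1\pm y),\qquad \zeta=(1\pm y)^{1-r}/y,\qquad \zeta'=1/y+|r|.
$$

Since $1-|r-1|y\le(1\pm y)^{1-r}\le1$, the first claim follows, and $y\le1/\zeta$. For the wall, the lower bound on $\zeta$ also keeps $y$ away from 1. The quantity $|t|^r/x$ is multiplied by $(1+|r|y)(1\pm y)^{-r}=e^{O(y^2)}$. As $\zeta$ grows linearly, $\sum y^2$ is bounded over the block. This proves the second claim, and the third is a restatement of it.

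For the wall we also need $t<0$ with $\zeta\ge1$. The first presentation solves $\lambda^b(\lambda+|t|)=x$. It gives $\lambda\asymp|t|\zeta^{-1/b}$ and a new $\zeta$ in $[b,b+1]$. Applying (8) to the remaining presentations,

$$
\lambda\asymp|t|\,\zeta^{-1/b}k^{1/(2b+1)},\qquad bk\le\zeta'\le(2b+1)k. \tag{9}
$$

The bounds on $\zeta'$ also hold when $t=0$.

The second observation describes what a block does to the other directions. Choose coordinates in which its example is the unit vector $e_i$. Suppose that $\Lambda_{jl}=o(\min(\Lambda_{jj},\Lambda_{ll}))$ for distinct $j,l\ne i$. During the block the only entry of $\Lambda$ that changes is $\Lambda_{ii}$, and for $j\ne i$

$$
\frac1x=\Lambda_{ii}-O\Big(\sum_{l\ne i}\frac{\Lambda_{il}^2}{\Lambda_{ll}}\Big),\qquad
\Delta w_j=O\Big(|\Delta w_i|\sum_{l\ne i}\frac{|\Lambda_{il}|}{\max(\Lambda_{jj},\Lambda_{ll})}\Big). \tag{10}
$$

Indeed, delete row and column $i$ from $\Lambda$. By the Neumann series and symmetry, the inverse of what remains has entries $O(1/\max(\Lambda_{jj},\Lambda_{ll}))$. The first formula is then the Schur complement. The second follows from $(\Lambda\,\Delta w)_j=0$ for $j\ne i$.

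The third observation carries the examples over to general potentials. Let $g(s)=|V'(-s)|$ for a regular potential and $g(s)=|V'(s)|$ for a wall. Measure $w$ in units of a *scale* $s$, and $\Lambda$ in units of $g(s)/s$. Then (2) keeps its form, with $V'(\lambda)$ replaced by $V'(s\lambda)/g(s)$. Let $s\to\infty$, or $s\to0$ for a wall. Integrating the limit of $\lambda V''/V'$ shows that this function converges to the model $V'$ of (7), together with its derivative, uniformly on compact subsets of the relevant half-line.

A *round* is a fixed finite sequence of presentations. Call a compact set of states of unit scale a *trap* if, for the model potential, a round started there has these properties:

- Every stability after presentation lies in the half-line of (7).
- At every instant some example has strictly negative stability.
- The scale is multiplied by more than 2, or by less than $1/2$ for a wall.
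- The final state, brought back to unit scale, is in the interior of the set.

Each update depends continuously on the state, the example and the potential. By compactness, a trap survives small independent changes of all the examples. It also survives the passage to the general potential, once the scale is large enough, or small enough for a wall. The scale then moves further in the same direction, so the state is trapped for ever.

It therefore suffices to find a trap whose interior is reached from $w(0)=0$, in the first sweep, for one choice of $C(0)$. A linear change of coordinates gives every other $C(0)$ and preserves separability.

The first construction uses the fact that, by (8), a block multiplies $t^2/x$ by about $(t/\lambda)^{q-3}$. When $q>3$, reducing an error makes it larger in the metric $\Lambda$. We pass this gain around a ring of coordinates.

*Proof of Theorem 2(b).* Put $m=q-2>1$ and

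$$
p=\frac{m^2}{(2m+1)^2},\qquad \chi=\frac{2m^2+m-1}{(2m+1)^2},\qquad d=\frac{\chi}{1+p(N-1)}.
$$

Then $0<d<1/2$, and

$$
m(N-1)d>2\iff m(m-1)(N-1)>2(2m+1)\iff N>N_c. \tag{11}
$$

Let $\theta$ be small, $\rho=\theta^{-d}$ and $k=\lceil e^{1/\theta}\rceil$. A round begins with $N$ stages. Stage $i$ consists of $k$ copies of $e_{i-1}-\theta e_i$, where $e_0=e_N$, followed by $k$ copies of $e_i$. Then comes a *seed*, and finally $k$ more copies of $e_N$.

The seed serves to leave $w=0$. For now it is the operation

$$
w\mapsto w+\varphi\,Cf,\qquad f=2e_{N-1}-e_N, \tag{12}
$$

which we realize with examples at the end. All these vectors have positive product with the teacher $(1,\dots,1)$.

The scale is $u_0=-w_N>0$, and we allow any $\varphi\in[0,ku_0^{m+1}]$. For $j<N$ define $u_{j-N}$ by $\Lambda_{jj}=ku_{j-N}^m$ at the start of the round. For $i\ge1$, let $u_i$ be the value of $-w_i$ after stage $i$. Put $z_i=\ln(u_i/(\rho^iu_0))$. The trap is defined by

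$$
\begin{gathered}
\max_{-N<i\le0}z_i-\min_{-N<i\le0}z_i\le L,\qquad 1\le\frac{\Lambda_{NN}}{ku_0^m}\le5(m+1),\\
|w_j|\le\rho u_0,\qquad |\Lambda_{jl}|\le\theta\min(\Lambda_{jj},\Lambda_{ll})\quad(j\ne l).
\end{gathered} \tag{13}
$$

We fix a large $L$ and let $\theta\to0$. The estimates are uniform on (13), and the constants in $\asymp$ do not depend on $L$.

Write $h$ for the coordinate preceding $i$ on the ring, and $u=u_{i-1}$. We show inductively that, at the start of stage $i$, the $z$'s obtained so far are bounded and

$$
w_h=-u,\qquad \theta w_i=o(u),\qquad \Lambda_{hh}\asymp ku^m,\qquad \Lambda_{ii}\asymp ku_{i-N}^m=o(\Lambda_{jj})\quad(j\ne i), \tag{14}
$$

with off-diagonal entries $O(\theta)\min(\Lambda_{jj},\Lambda_{ll})$. For $i=1$ this follows from (13) and $\theta\rho\to0$. By (11), the number

$$
\gamma=\theta^{-2}(u_{i-N}/u)^m
$$

tends to zero like a power of $\theta$. In particular $\Lambda_{ii}/\theta^2=o(\Lambda_{hh})$.

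For the first block, replace the coordinate $w_i$ by $w_h-\theta w_i$. Its diagonal entry is $\Lambda_{ii}/\theta^2$. Its coupling to $h$ is $O(\Lambda_{ii}/\theta^2)$, and its other couplings are $O(\Lambda_{ii})$. Among the remaining entries, $\Lambda_{hh}$ changes by a factor $1+o(1)$ and the off-diagonal ones change by $O(\Lambda_{ii})$.

So (10) applies, with $t\sim-u$ and $\zeta\asymp k\gamma$, which lies between 1 and $k$. By (8) the stability becomes $-v$, where

$$
v\asymp u\gamma^{1/(2m+1)}=o(u).
$$

The other coordinates move by $o(u)$, and hence now $w_i\sim-u/\theta$. The block adds $\tau aa^T$ to $\Lambda$, where $\tau\asymp kv^m$ and $\Lambda_{ii}/\theta^2\ll\tau\ll\Lambda_{hh}$.

For the second block, return to the original coordinates. Entry $(i,i)$ is now $\theta^2\tau(1+o(1))$, entry $(i,h)$ is $O(\theta\tau)$, and the rest of row $i$ is unchanged. By (10), $1/x\sim\theta^2\tau$, and the other coordinates move by $o(\theta)|\Delta w_i|=o(u)$. This time $\zeta\asymp k\theta^{m+2}(v/u)^m$, again between 1 and $k$. Equation (8) gives

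$$
u_i\asymp\frac u\theta\Big[\theta^{m+2}(v/u)^m\Big]^{1/(2m+1)}\asymp\theta^{-\chi}\,u_{i-1}^{1-p}\,u_{i-N}^{p},\qquad \Lambda_{ii}\asymp ku_i^m.
$$

By the choice of $d$, this is

$$
z_i=(1-p)z_{i-1}+pz_{i-N}+O(1), \tag{15}
$$

with an error bound independent of $L$. In particular $z_i$ is bounded and $u_i\gg u_{i-1}$. The only off-diagonal increment has size $\theta\tau=o(\theta)\min(\Lambda_{hh},\Lambda_{ii})$. Thus (14) holds at the next stage.

After stage $N$ the seed moves $w$ by $O(\varphi/\Lambda_{N-1,N-1})=o(u_0)$. The last block changes $w_N$ and $\Lambda_{NN}$ by bounded factors, so the new scale is $u_0'\asymp u_N\gg u_0$. By (8), $\Lambda_{NN}/(ku_0'^m)$ lies within $o(1)$ of $[2m+2,4m+2]$. The other coordinates are $o(u_0')$. All diagonal entries have grown by diverging factors, so the off-diagonal ones are now $o(\theta)\min(\Lambda_{jj},\Lambda_{ll})$.

Finally, (15) makes each of $z_1,\dots,z_N$ a convex combination of the old $z$'s, up to $O(1)$, with weight at least $(1-p)^N$ on $z_0$. The new spread is therefore at most $[1-(1-p)^N]L+O(1)$, which is less than $L$ when $L$ is large. Each example is misclassified throughout its own block, and $e_N$ is misclassified during the seed. So (13) is a trap.

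To enter it, let the list begin with the seed. Take $w(0)=0$ and a diagonal $\Lambda(0)$, with $\Lambda_{jj}=k\rho^{m(j-N)}$ for $j<N$ and $\Lambda_{NN}=k\rho^{-m}$. The value $\varphi_0=k\rho^{-m^2/(m+1)}=o(k)$ produces $w=\rho^{m/(m+1)}f$. By (8), the following block of $e_N$ gives $u_0\asymp1$ and puts the state in the interior of (13).

It remains to realize (12) for the given potential. Fix $L$ and $\theta$, and place the initial state at a large scale $s_0$. Let the seed be $k_0$ copies of $\varepsilon f$, where

$$
k_0\varepsilon|V'(0)|=\varphi_0\,g(s_0).
$$

For large $s$, (3) and the degree condition give $V''(\lambda)\le Kg(s)/s$ for all $\lambda\ge-s$. Work in the units of the current scale $s$. As long as $w$ stays bounded, a seed example has stability $O(\varepsilon)$ and bounded $V''$. The seed therefore changes $\Lambda$ by $O(k_0\varepsilon^2)=O(\varepsilon)$. The coefficients of $Cf$ in its steps add up to $\varphi_0g(s_0)/g(s)+O(\varepsilon)$. These bounds in turn keep $w$ bounded.

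So, as $k_0\to\infty$, the seed converges to (12), uniformly in $s$ and stably under small changes of its examples. Every later scale is at least a constant times $s_0$, so the limiting coefficient is $O(\varphi_0)$ and lies in the allowed range. After $n$ rounds, at every instant, some stability is below $-2^n/K$. This proves all the claims. ∎

A wall acts differently, since each example is classified correctly as soon as it is presented. By (9), however, its new stability can be very small. Three such corrections shrink the whole weight vector. We precede them by three blocks that restore its proportions.

*Proof of Theorem 3.* Let $T_1,T_2,T_3$ be the rows of

$$
T=\begin{pmatrix}-1&4&-2\\-1&3&-1\\-2&4&-1\end{pmatrix}.
$$

This matrix satisfies $T^2=I$ and fixes $(1,1,1)^T$. Put $\nu=2b+1$. Let $J$ be large, $H=e^J$ and $\Gamma=e^H$, and set

$$
k=\lceil\Gamma^\nu\rceil,\qquad k_3=\lceil kH^\nu\rceil,\qquad k_j=\lceil k_3J^{j\nu}\rceil\quad(j=1,2).
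$$

A round consists of six blocks, with examples

$$
e_3,\quad e_1+e_3,\quad e_2+e_3,\quad T_1,\quad T_2,\quad T_3
$$

and lengths $k_3,k_1,k_2,k,k,k$. The next round is the same in the coordinates $Tw$. Since $T^2=I$, two rounds make a sweep. The teacher $(1,1,1)$ classifies all the examples correctly.

The scale is $w_3>0$. With $A=(b+1)\nu/b^2$, the trap is defined by

$$
\begin{gathered}
R_j\equiv\frac{w_j}{Hw_3}=J^{-jA}e^{z_j},\qquad |z_j|\le L\quad(j=1,2),\\
\frac b2\le\frac{w_j^{b+1}\Lambda_{jj}}{k}\le2\nu\quad(j=1,2,3),\qquad |\Lambda_{jl}|\le\frac{\min(\Lambda_{jj},\Lambda_{ll})}{\Gamma}\quad(j\ne l).
\end{gathered} \tag{16}
$$

We fix a large $L$ and let $J\to\infty$. Then $w_1\gg w_2\gg w_3$.

By (8) and (10), the first block raises $w_3$ to $Y_3\asymp Hw_3$, with $\Lambda_{33}\asymp k_3Y_3^{-b-1}$. The other coordinates are unchanged to leading order, so $w_j\asymp R_jY_3=o(Y_3)$. Up to powers of $J$, the ratio $\Lambda_{jj}/\Lambda_{33}$ is now $H^{-\nu}$.

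For the block $e_j+e_3$, replace $w_j$ by $w_j+w_3$. This keeps the diagonal entry $\Lambda_{jj}$ and creates a coupling $O(\Lambda_{jj})$ to coordinate 3. Thus $t\sim Y_3$, $1/x\sim\Lambda_{jj}$ and $\zeta\asymp kR_j^{-b-1}=o(k_j)$. By (8) the new coordinate rises to

$$
Y_j\asymp Y_3\,HJ^jR_j^{(b+1)/\nu}. \tag{17}
$$

The other coordinates move by $O(Y_j(\Lambda_{jj}/\Lambda_{33}+1/\Gamma))=o(Y_3)$, because $\nu>1$. The diagonal entry grows by a factor $H^b$, up to powers of $J$. It then dominates the coupling just created, so (10) remains applicable.

After these three blocks, the coordinates $(y_1,y_2,y_3)=(w_1+w_3,w_2+w_3,w_3)$ satisfy $y_j\sim Y_j$. Their diagonal entries are $D_j\asymp k_jY_j^{-b-1}$, and all off-diagonal entries are $o(D_1)$. The total exponent of $J$ in (17) is $j[1-(b+1)^2/b^2]<0$. Hence

$$
Y_1\gg Y_2\gg Y_3,\qquad Y_1D_1\ll Y_2D_2\ll Y_3D_3. \tag{18}
$$

The stabilities $y_j'=T_j\cdot w$ of the last three examples obey

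$$
y_1'=-y_1+4y_2-5y_3,\qquad y_2'=y_1'-y_2+2y_3,\qquad y_3'=-2y_1'+4y_2'-y_3.
$$

For the block $T_j$, replace $y_j$ by $y_j'$. Suppose that each of the other two coordinates is positive and $o(Y_j)$, and that its product with its diagonal entry is much larger than $Y_jD_j$. Suppose also that the off-diagonal entries are $o(D_j)$. For $j=1$ this has just been shown.

The replacement changes entries by $O(D_j)$, so $t\sim-Y_j$, $1/x\sim D_j$ and $\zeta\asymp k_j$. By (10) the other coordinates change by factors $1+o(1)$. By (9) the block ends with

$$
y_j'\asymp Y_j\,k_j^{-1/b}k^{1/\nu}, \tag{19}
$$

and with a diagonal entry $\asymp k(y_j')^{-b-1}$. Up to powers of $H$, we have $y_j'=\Gamma^{-(b+1)/b}Y_3$. Together with (18), this verifies the suppositions for the next block.

We now check (16) in the coordinates $y'=Tw$. The bounds on the diagonal entries hold strictly, by (9). The off-diagonal entries are $O(D_3)$. The diagonal ones exceed $\Gamma^3D_3$, because $(b+1)^2/b\ge4$. From (17) and (19),

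$$
R_j'\asymp J^{-j(b+1)/b}R_j^{(b+1)/\nu},\qquad\text{that is,}\qquad z_j'=\frac{b+1}{2b+1}\,z_j+O(1).
$$

The error bound does not depend on $L$, so $|z_j'|<L$ when $L$ is large. The scale is multiplied by a factor of order $(H\Gamma)^{-(b+1)/b}$, which is less than $1/2$.

Some example is misclassified at every instant. In the first three blocks it is $T_1$, since $w_2=o(w_1+w_3)$. In the fourth it is $T_2$, and in the fifth it is $T_3$. In the sixth it is $e_1$, whose stability after each presentation is $-y_1'+4y_2'-2y_3'<0$. So (16) is a trap.

To enter it, let the list begin with the last three blocks of the second round, whose examples are $e_1,e_2,e_3$. For $w(0)=0$ and diagonal $C(0)$ these blocks act independently. By scaling they give $w_j=c\,C_{jj}(0)^{1/(b+1)}$, with a common $c>0$, and the bounds on $\zeta'$ in (9) hold. Choose the $C_{jj}(0)$ so that $z_1=z_2=0$. The state is then in the interior of (16), and the third observation completes the proof. ∎

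Equations (2) have relatives in several fields. In optimization they are an implicit form of the incremental Newton method, which is close to the extended Kalman filter cycled over a data set. Bertsekas [4] proved convergence results for that filter under boundedness and nondegeneracy assumptions. Gürbüzbalaban, Ozdaglar and Parrilo [5] treated an incremental Newton method with Hessians bounded above and below. Viewing a sweep as a gradient step with summable errors, as in (5), is the standard device of that literature. The use of $w^T\Lambda w$ together with $\det\Lambda$ is familiar from recursive least squares [6]. For $(\kappa-\lambda)_+^2$, equations (2) are the AROW algorithm of Crammer, Kulesza and Dredze [7]. We are not aware of the cubic threshold or the dimension $N_c$ in any of these settings.

Restricted learning sets have been studied with dynamical replicas for rules with a scalar learning rate [8]. That work describes typical sets as $N\to\infty$. Our open families have positive probability when the teacher and the inputs are gaussian, but we do not estimate it. The consistency theorems for approximate Bayesian updating [9, 10] concern fresh data. The repeated counting of old data is avoided in expectation propagation [11], which removes the previous contribution of an example before using it again.

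In summary, a finite effective potential does not guarantee that iterated OnL reaches the OfL minimum. Among the potentials $(\kappa-\lambda)_+^q$ with $q>2$, the guarantee holds in all dimensions exactly up to the cubic. Beyond the cubic, the determinant bound and the ring construction meet at the same critical dimension. For the optimal potential, the asymptotic state need not even lie in VS.

Some questions remain. For $q>3$ and $N<N_c$ we have excluded exponential growth but have not proved convergence, and the case $N=N_c$ is undecided. Our counterexamples also rely on a fixed order of presentation. It would be interesting to know whether reshuffling the set at each sweep moves the threshold.

**References**

[1] Caticha N and de Oliveira E A, Gradient descent learning in and out of equilibrium, arXiv preprint (April 2000); *Phys. Rev. E* **63** (2001) 061905

[2] Opper M, On-line versus off-line learning from random examples: general results, *Phys. Rev. Lett.* **77** (1996) 4671

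[3] Kinouchi O and Caticha N, Learning algorithm that gives the Bayes generalization limit for perceptrons, *Phys. Rev. E* **54** (1996) R54

[4] Bertsekas D P, Incremental least squares methods and the extended Kalman filter, *SIAM J. Optim.* **6** (1996) 807

[5] Gürbüzbalaban M, Ozdaglar A and Parrilo P, A globally convergent incremental Newton method, *Math. Program.* **151** (2015) 283

[6] Lai T L and Wei C Z, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Ann. Statist.* **10** (1982) 154

[7] Crammer K, Kulesza A and Dredze M, Adaptive regularization of weight vectors, *Mach. Learn.* **91** (2013) 155

[8] Coolen A C C and Saad D, Dynamics of learning with restricted training sets I: general theory, arXiv:cond-mat/9909402

[9] Chen Y and Ryzhov I O, Consistency analysis of sequential learning under approximate Bayesian inference, *Oper. Res.* **68** (2020) 295

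[10] Lee J, Choi J and Chae M, Online Bernstein–von Mises theorem, arXiv:2504.05661

[11] Minka T P, Expectation propagation for approximate Bayesian inference, *Proc. 17th Conf. on Uncertainty in Artificial Intelligence* (2001) 362
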